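# Survivable network polyhedra on series–parallel graphs with even requirements: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerivin and Mahjoub proved that the trivial and cut inequalities describe the survivable network polytope when the graph is series–parallel and all connectivity types are even. We give a short, self-contained proof. The induction runs on a statement in which no requirements appear: a nonnegative, nonintegral edge weighting of a series–parallel graph can be perturbed on its fractional edges without changing the weight of any minimum $s$–$t$ cut of even weight. The argument shows more generally that, on series–parallel graphs, the cut formulation is integral for arbitrary even requirements between pairs of nodes and arbitrary nonnegative integer bounds on the edges.

*Keywords:* Survivable network; Polyhedron; Minimum cut; Series–parallel graph

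## 1. Introduction

A network withstands link failures when its important nodes are joined by several edge-disjoint paths. In the standard model, each node $v$ of a graph $G=(V,E)$ has a *connectivity type* $r(v)\in\mathbb Z_+$. The *survivable network design problem* (SNDP) asks for a cheapest subgraph containing $\min\{r(s),r(t)\}$ edge-disjoint $s$–$t$ paths for all distinct nodes $s,t$.

This paper gives a simpler proof of the theorem of Kerivin and Mahjoub [11] that the natural linear relaxation of the SNDP is exact when $G$ is series–parallel and the types are even.

### 1.1. Complexity

The SNDP contains the Steiner tree problem and is therefore NP-hard. On series–parallel graphs it can be solved in linear time for types in $\{0,2\}$ (Winter [15]) and for types in $\{0,1,2\}$ (Raghavan [14]). Other algorithmic work is surveyed in [12].

### 1.2. Formulation

For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. For $\emptyset\ne W\subsetneq V$, put
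$$\operatorname{con}(W)=\min\Big\{\max_{s\in W}r(s),\ \max_{t\notin W}r(t)\Big\}.$$
Let $Q(G,r)$ be the polytope defined by the *trivial* and *cut inequalities*
$$0\le x\le 1,\qquad x(\delta(W))\ge \operatorname{con}(W)\quad(\emptyset\ne W\subsetneq V).$$
By Menger's theorem, its integer points are the incidence vectors of the feasible subgraphs. Their convex hull is denoted by $\mathrm{SNDP}(G,r)$.

We work with a wider model. Each pair of distinct nodes has a requirement $\rho(s,t)=\rho(t,s)\in\mathbb Z_+$, and the edges have bounds $\ell\in\mathbb Z_+^E$ and $u\in(\mathbb Z_+\cup\{\infty\})^E$. Let $Q(G,\rho,\ell,u)$ be the polyhedron defined by
$$\ell\le x\le u,\tag{1.1}$$
$$x(\delta(W))\ge\rho(s,t)\quad\text{for all }W\subseteq V,\ s\in W,\ t\notin W.\tag{1.2}$$
Taking $\rho(s,t)=\min\{r(s),r(t)\}$, $\ell=0$ and $u=1$ gives $Q(G,r)$.

### 1.3. The polytope SNDP(G,r)

For series–parallel graphs, the equality $\mathrm{SNDP}(G,r)=Q(G,r)$ was established by Mahjoub [13] for $r\equiv2$, by Baïou and Mahjoub [1] for types in $\{0,2\}$, and by Didi Biha and Mahjoub [6] for types in $\{0,k\}$ with $k$ even. The uniform even case without upper bounds goes back to Cornuéjols, Fonlupt and Naddef [4]. For uniform requirements, stronger results on box-total dual integrality were obtained by Chen, Ding and Zang [3] and by Barbato, Grappe, Lacroix and Lancini [2].

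The case of arbitrary even types is Theorem 8 of [11], and we know of no other proof of it. That proof uses seven claims and nine auxiliary lemmas. Much of the work goes into uncrossing tight cuts and comparing the types found in the resulting node sets.

We keep the outer frame of [11]: take a fractional extreme point, dispose of parallel edges, choose a node with two neighbours, and contract its heavier side. Two things are different.

First, we discard the requirements and remember only that a tight cut is a minimum cut of even weight for some pair of nodes. Considering the minimum cuts of all pairs together is the viewpoint of Gomory and Hu [9], although we do not use their theorem.

Second, the resulting statement holds for every nonnegative weighting, so we are free to change weights before applying induction. Raising one weight makes the smaller graph retain the information that contraction would otherwise lose. A single symmetric-difference exchange, of the kind familiar from minimum-weight cut and cycle bases, then finishes the proof.

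### 1.4. Contents of the paper

Section 2 proves that $Q(G,\rho,\ell,u)$ is integral when $G$ is series–parallel and $\rho$ is even. We have not seen this more general statement in the literature. The proof uses three short claims, which are verified in Section 3. Section 4 treats multiple copies of edges, and Section 5 discusses the hypotheses.

### 1.5. Definitions and notation

Graphs are finite, connected and loopless, and may have parallel edges. We write $z(F)=\sum_{g\in F}z(g)$, and abbreviate $F\cup\{h\}$ and $F\setminus\{h\}$ to $F+h$ and $F-h$. A real number is *even* if it belongs to $2\mathbb Z$.

A *cut* is a set $\delta(W)$ with $W\subseteq V$. It *separates* $s$ and $t$ if exactly one of them lies in $W$. Since $G$ is connected, this depends only on the edge set $\delta(W)$. From $\delta(W)\triangle\delta(W')=\delta(W\triangle W')$ we see that the symmetric difference of two cuts is a cut, and that
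$$\text{if a cut }D\text{ separates }s,t\text{ and }M\text{ is any cut, then }M\text{ or }D\triangle M\text{ separates }s,t.\tag{1.3}$$

## 2. The SNDP(G,r) on series–parallel graphs

A graph is *series–parallel* if it contains no subdivision of $K_4$. We need one classical fact about these graphs.

**Lemma 1** (Dirac [7]; see also Duffin [8]). *Every simple series–parallel graph has a node of degree at most two.*

### 2.1. Structural properties of extreme points

Let $x\in\mathbb R_+^E$, and call $x(F)$ the *weight* of $F$. A cut $D$ is *critical* for $x$ if $x(D)$ is even and, for some nodes $s,t$, it has minimum weight among the cuts separating $s$ and $t$. A vector $d\in\mathbb R^E$ is *neutral* for $x$ if

- **(N1)** $d(g)=0$ for every edge $g$ such that $x(g)$ is an integer;
- **(N2)** $d(D)=0$ for every critical cut $D$.

Note that, by (N1), $x(F)=0$ implies $d(F)=0$.

**Lemma 2.** *If all requirements $\rho(s,t)$ are even and $x$ is an extreme point of $Q(G,\rho,\ell,u)$, then the only neutral vector for $x$ is $0$.*

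**Proof.** Let $d$ be neutral. If a bound in (1.1) is tight at an edge $g$, then $x(g)$ is an integer, so $d(g)=0$. Suppose an inequality (1.2) is tight, say $x(\delta(W))=\rho(s,t)$. Every cut separating $s$ and $t$ has weight at least $\rho(s,t)$, so $\delta(W)$ is critical and $d(\delta(W))=0$. Hence $x\pm\varepsilon d$ are both feasible for small $\varepsilon>0$, which forces $d=0$. ∎

### 2.2. The main result

**Theorem 3.** *If $G$ is series–parallel and $x\in\mathbb R_+^E$ is not integral, then there is a nonzero neutral vector for $x$.*

**Proof.** We use induction on $|V|$.

*Step 1: finding a node of degree two.* Two parallel edges $g,g'$ lie in the same cuts. If both weights are fractional, the vector with entries $1$ on $g$, $-1$ on $g'$ and $0$ elsewhere is neutral. If, say, $x(g')$ is an integer, delete $g'$ and add its weight to $g$. The weighting remains nonintegral and all cut weights are unchanged, so a neutral vector for the new weighting extends by $d(g')=0$. We may therefore assume that $G$ is simple.

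If $|V|=2$, then $G$ is one edge of fractional weight, and every vector is neutral. So let $|V|\ge3$, and let $v$ be a node given by Lemma 1. If $v$ has only one neighbour $v_1$, join $v$ to another neighbour of $v_1$ by a new edge of weight $0$. This is harmless, since no cut weight changes and neutral vectors vanish on the new edge. Now
$$\delta(v)=\{e,f\},\qquad e=vv_1,\quad f=vv_2,\quad v_1\ne v_2,\quad x(e)\ge x(f).$$

Let $G'$ be obtained by contracting $e$. It is series–parallel: either $G$ is a subdivision of $G'$, or, if we added an edge, $G'$ is $G-v$ with one edge doubled. Its edge set is $E-e$, and its cuts are the cuts of $G$ that avoid $e$.

*Step 2: weighting the smaller graph.* Call $K\subseteq E\setminus\{e,f\}$ a *barrier* if $K+f$ is a cut. As $\{e,f\}$ is a cut, this is equivalent to $K+e$ being a cut. The set $\delta(v_2)-f$ is a barrier. Let $B$ be a barrier of minimum weight, and put $c=x(B)$. Define edge sets $A,L$ and a weighting $x'$ of $G'$ as follows.

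- **Case I: $x(f)<c$.** Let $A=\{e\}$ and $L=\{f\}$. Let $x'$ be the restriction of $x$.
- **Case II: $x(f)\ge c$.** Let $A=\{e,f\}$ and $L=B$. Let $x'$ be the restriction of $x$, except that $x'(f)\ge x(f)$ is chosen to make $x'(f)+c$ even.

Put $m=x(L)=\min\{x(f),c\}$. In both cases $x'\ge x$ on $E-e$, with equality outside $A$, and
$$L\cap A=\emptyset,\qquad L+h\text{ is a cut and }x(h)\ge m\ \text{ for each }h\in A.\tag{2.1}$$

*Step 3: defining the vector.* If $x'$ is not integral, induction gives a nonzero neutral vector $d'$ for $x'$ in $G'$. If $x'$ is integral, let $d'=0$. Put $\gamma=d'(L)$. Let $d$ agree with $d'$ outside $A$, and for $h\in A$ set
$$d(h)=\begin{cases}\gamma&\text{if }x(h)=m,\\ -\gamma&\text{if }x(h)+m\text{ is even},\\ x(h)-\lfloor x(h)\rfloor&\text{otherwise.}\end{cases}\tag{2.2}$$
The following claims are proved in Section 3.

**Claim 1.** *In Case II, every barrier $K$ of weight $c$ satisfies $d'(K)=-d'(f)=\gamma$. In both cases, $\gamma=0$ if $m$ is an integer.*

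**Claim 2.** *The vector $d$ is well defined, is nonzero, and satisfies (N1).*

**Claim 3.** *If $D$ is a cut and $h\in D\cap A$, then $x(D-h)\ge m$. If equality holds, then $d(D-h)=\gamma$.*

*Step 4: checking (N2).* Let $D$ be a critical cut for $x$, of minimum weight among the cuts separating $s$ and $t$. We show that $d(D)=0$ by induction on $|D\cap A|$.

If $D\cap A=\emptyset$, then $D$ is a cut of $G'$ with $x'(D)=x(D)$. Since $x'\ge x$, it still has minimum weight among the cuts of $G'$ separating the images of $s$ and $t$. Thus it is critical for $x'$, and $d(D)=d'(D)=0$.

Otherwise, choose $h\in D\cap A$ and let $M$ be the cut $L+h$. By (1.3), there are two possibilities.

(a) *$M$ separates $s$ and $t$.* Then $x(D)\le x(M)$, that is, $x(D-h)\le m$. By Claim 3, $x(D-h)=m$ and $d(D-h)=\gamma$. Since $x(h)+m=x(D)$ is even, (2.2) gives $d(h)=-\gamma$. Hence $d(D)=0$.

(b) *$D\triangle M$ separates $s$ and $t$.* Every $z\in\mathbb R^E$ satisfies
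$$z(D\triangle M)=z(D)-\big(z(h)-z(L)\big)-2z(D\cap L).\tag{2.3}$$
Take $z=x$. As $x(D\triangle M)\ge x(D)$ and $x(h)\ge m=x(L)$, we obtain
$$x(h)=m,\qquad x(D\cap L)=0,\qquad x(D\triangle M)=x(D).$$
So $D\triangle M$ is critical. By (2.1) it has one edge fewer in $A$ than $D$ has, and therefore $d(D\triangle M)=0$. Moreover, $d(h)=\gamma=d(L)$ by (2.2), and $d(D\cap L)=0$ by (N1). Taking $z=d$ in (2.3) gives $d(D)=0$. ∎

Lemma 2 and Theorem 3 together give the polyhedral statement.

**Theorem 4.** *If $G$ is series–parallel and all requirements $\rho(s,t)$ are even, then every extreme point of $Q(G,\rho,\ell,u)$ is integral, for all bounds $\ell\in\mathbb Z_+^E$ and $u\in(\mathbb Z_+\cup\{\infty\})^E$.*

Our conventions on graphs cost nothing here. Loops occur in no cut inequality, and the components of a disconnected graph can be linked by bridges with $\ell=u=0$.

**Corollary 5** (Kerivin and Mahjoub [11, Theorem 8]). *If $G$ is series–parallel and $r(v)$ is even for every $v\in V$, then $\mathrm{SNDP}(G,r)=Q(G,r)$.*

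**Proof.** Apply Theorem 4 with $\rho(s,t)=\min\{r(s),r(t)\}$, $\ell=0$ and $u=1$. The polytope $Q(G,r)$ is the convex hull of its extreme points, and these are integral. ∎

Inequalities (1.2) can be separated with one minimum cut computation per pair of nodes. The ellipsoid method [10] therefore finds an optimal extreme point in polynomial time, or shows that the polytope is empty. This extends Corollary 9 of [11] to pairwise requirements.

**Corollary 6.** *For series–parallel graphs with rational edge costs and even requirements $\rho(s,t)$, one can find in polynomial time a cheapest subgraph with $\rho(s,t)$ edge-disjoint $s$–$t$ paths for all distinct $s,t$, or decide that none exists.*

## 3. Proofs of the claims

We keep the notation of Steps 1–3.

**Proof of Claim 1.** The cuts of $G'$ separating the ends of $f$ are the sets $K+f$ with $K$ a barrier. In Case II, the lightest of them for $x'$ are those with $x(K)=c$, and their weight $c+x'(f)$ is even. They are thus critical for $x'$, so $d'(K)=-d'(f)$. Taking $K=B=L$ shows that this value is $\gamma$.

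Suppose $m$ is an integer. Then so is $x'(f)$, because $x'(f)=m$ in Case I and $x'(f)+m$ is even in Case II. Hence $d'(f)=0$. Since $\gamma=d'(f)$ in Case I and $\gamma=-d'(f)$ in Case II, we get $\gamma=0$. ∎

**Proof of Claim 2.** If the first two lines of (2.2) both apply, then $m$ is an integer, and both give $0$ by Claim 1. So $d$ is well defined.

Outside $A$, property (N1) is inherited from $d'$. Let $h\in A$ have integer weight. If one of the first two lines of (2.2) applies, then $m$ is an integer and $d(h)=0$ by Claim 1. The third line also gives $0$. This proves (N1).

If $x'$ is not integral, then $d'\neq0$, and $d'$ has a nonzero entry outside $A$. This is clear in Case I, and in Case II it follows from $d'(f)=-d'(B)$. Thus $d\ne0$.

If $x'$ is integral, then $m=x'(L)$ is an integer, and some $h\in A$ has $x(h)$ fractional. The third line of (2.2) applies to $h$, and gives $d(h)\neq0$. ∎

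**Proof of Claim 3.** Write $\{e,f\}=\{h,h'\}$.

If $h'\notin D$, then $D-h$ is a barrier, so $x(D-h)\ge c\ge m$. If $x(D-h)=m$, then $c=m$ and we are in Case II. Claim 1 then gives $d(D-h)=d'(D-h)=\gamma$.

If $h'\in D$, then $x(D-h)\ge x(h')\ge x(f)\ge m$. If $x(D-h)=m$, then $x(h')=m$ and the other edges of $D-h$ have weight $0$. By (N1), $d(D-h)=d(h')$. This equals $\gamma$, because $L=\{h'\}$ in Case I and by (2.2) in Case II. ∎

## 4. The polyhedron P(G,r)

Let $P(G,r)$ be the convex hull of the nonnegative integer vectors satisfying the cut inequalities. It models the SNDP in which an edge may be bought several times. Its description needs no separate reduction.

**Corollary 7** (Kerivin and Mahjoub [11, Theorem 14]). *If $G$ is series–parallel and all connectivity types are even, then $P(G,r)$ is described by the nonnegativity and cut inequalities.*

**Proof.** These inequalities define a polyhedron with recession cone $\mathbb R_+^E$. Its extreme points are integral by Theorem 4 with $\ell=0$ and $u=\infty$. It is therefore the convex hull of its integer points. ∎

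Another choice of bounds gives a rounding property. Let $\lambda_x(s,t)$ denote the minimum $x$-weight of a cut separating $s$ and $t$.

**Corollary 8.** *If $G$ is series–parallel, then every $x\in\mathbb R_+^E$ is a convex combination of integer vectors $y$ such that $\lfloor x\rfloor\le y\le\lceil x\rceil$ and $\lambda_y(s,t)\ge2\lfloor\lambda_x(s,t)/2\rfloor$ for all distinct $s,t$.*

**Proof.** Take $\ell=\lfloor x\rfloor$, $u=\lceil x\rceil$ and $\rho(s,t)=2\lfloor\lambda_x(s,t)/2\rfloor$. Then $x$ lies in the polytope $Q(G,\rho,\ell,u)$, whose extreme points are integral by Theorem 4. ∎

## 5. Concluding remarks

We have derived the theorem of Kerivin and Mahjoub, and its extension to even pairwise requirements, from one property of minimum cuts in series–parallel graphs. The graph class enters only in Step 1. Evenness is needed to make the first two lines of (2.2) consistent: if $x(h)=m$ and $x(h)+m$ is even, then $m$ is an integer.

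Neither hypothesis can simply be dropped. On a triangle with $r\equiv1$, the vector $(\frac12,\frac12,\frac12)$ is an extreme point of $Q(G,r)$. On $K_4$ with $r\equiv2$, so is the vector equal to $\frac12$ on a triangle and $1$ on the other three edges.

With odd types, additional inequalities are thus required in general; see [5] for types in $\{1,2\}$. Our argument does not address that case, nor does it establish the dual integrality known for uniform requirements [2,3].
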